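\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\An}{\operatorname{An}}
\title{Finding the Graph of an Epidemic from Relabelled Infection Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Netrapalli and Sanghavi showed that the Markov graph of the infection times of a general SIR epidemic is the moralization of the network. We ask how much of the {\em directed} network can be found by any method that, like Markov graph learning, knows neither the epidemic model nor the meaning of the time values. Formally, each node reports its times through its own unknown one-to-one relabelling.

We determine exactly when one directed graph can generate all the relabelled data of another, and when two graphs generate the same data. Once redundant edges are removed, which takes polynomial time, two graphs are equivalent if and only if they have the same skeleton, the same v-structures, and {\em the same parents at every node on a directed cycle}. Almost every sufficiently long epidemic determines the equivalence class of its graph. Thus feedback loops can be oriented with no clock and no parametric model, although conditional independence cannot orient them. A strongly connected graph without bi-directed edges is determined uniquely, and so is every connected undirected graph that is not complete.

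Finally, we show that on triangle-free graphs of these two kinds the standard independent cascade model already singles out the true graph as its sparsest explanation.
\end{abstract}

\section{Introduction}

Epidemic cascades describe how diseases, information and failures move through a network. Often the times at which nodes are infected are the only trace that the network leaves. Netrapalli and Sanghavi \cite{NS} began the analysis of how many such records are needed to find the graph. Their main results, like most later ones, assume a particular transmission model. They also considered {\em general} SIR epidemics, where the only assumption is that a node's next state is governed by its own history and that of its parents. Here they proved that the Markov graph of the infection times is the moralized network. As they observed, this makes model-free methods for Markov random fields available, but those methods find only the moralized graph.

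{\bf Relabelled times:} Such methods treat an infection time as a categorical variable. Their output would not change if each node passed its times through a private one-to-one code, for example by using its own clock or by replacing time stamps with tokens. Is the moralized graph all that such data contain? Our question is this: {\em if we know only that the process is causal, and cannot read the times, what can be found of the directed graph?}

For acyclic graphs, the theory of Bayesian networks suggests the answer: the skeleton and the v-structures. One expects cycles to be harder. A directed cycle and its reversal have the same moralized graph and the same d-separations, and in linear models they generate the same distributions \cite{Ric,Lac,Gha}.

For epidemics, it turns out that the cycles are what can be found exactly. On an acyclic graph we may imagine the nodes acting one after another, each finishing before the next starts, and several orders may fit the data. Around a cycle the nodes have to take turns, and the joint distribution retains the way in which they did so.

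\subsection{Summary of Our Results}

A graph {\em explains} a distribution if some causal process on it produces that distribution, up to relabelling at each node.

{\bf (a) All explanations:} We give a graphical criterion for $G'$ to explain every epidemic on $G$. When it holds, increasing changes of the clocks suffice. When it fails, $G'$ explains almost no sufficiently long epidemic on $G$, whatever process and relabellings are tried (Theorem \ref{thm:explain}).

{\bf (b) Equivalent graphs:} Two graphs without redundant edges explain the same distributions exactly when they agree in their skeleton, their v-structures, and the parents of all nodes on cycles (Theorem \ref{thm:equiv}). For acyclic graphs this is the criterion of Verma and Pearl \cite{VP}.

{\bf (c) Redundant edges:} We characterize redundancy and remove it in polynomial time (Theorem \ref{thm:reduce}). So equivalence of arbitrary directed graphs is decidable in polynomial time. We also find which strongly connected graphs are determined uniquely (Corollary \ref{cor:unique}).

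{\bf (d) Independent cascades:} On triangle-free graphs, the directions already show in the standard independent cascade model, and in general epidemics lasting three steps (Theorem \ref{thm:ic}).

These results concern identifiability. They yield a consistent estimator, but we do not bound the number of cascades it needs.

\subsection{Related Work}

\noindent{\bf Learning graphs from cascades:} Guarantees with exact times and a known model class appear in \cite{NS,ACKP,PH}. Amin, Heidari and Kearns \cite{AHK} use seeds and final infected sets, and Hoffmann and Caramanis \cite{HC} use noisy times or final sets; both assume independent cascades. Model-free graphs of causal processes are studied in \cite{Did,Eic}, with all nodes on a common clock. We know of no work that gives up both the model and the clock.

\noindent{\bf Equivalence of graphs with cycles:} Two notions have been studied.\\
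{\em (a) Markov equivalence:} Richardson \cite{Ric} characterized when two directed graphs have the same d-separations; see also \cite{CM}. These do not determine the direction of a cycle.\\
{\em (b) Distribution equivalence:} This is the notion we study. It has been characterized for linear Gaussian models by Ghassami et al.\ \cite{Gha}, from whom we take the term ``irreducible'', and for linear non-Gaussian models \cite{Lac,Drt,Dai}. Those models describe equilibria, and without further assumptions their cycles can be reversed. Our class is different: it is nonparametric, and each variable is a whole history.

\noindent{\bf Techniques:} Our links are a variant of the inducing paths of \cite{VP}, and our schedules are special staged trees \cite{GS}. Building a distribution along one path is the method used to prove completeness of d-separation \cite{GP}. Passing from one example to almost all parameters follows Meek \cite{Meek}. We use one theorem of Chickering \cite{Chi}, stated where it is needed.

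\section{System Model}

{\bf Graphs:} All graphs are directed, without self-loops, on a set $V$ of $n\ge2$ nodes. A {\em bi-directed edge} is a pair $i\to j$, $j\to i$. A graph is {\em undirected} if all its edges come in such pairs. As in \cite{NS}, $\V_i$ consists of $i$ and its parents in $G$; we write $\V'_i$ for $G'$. The set $\An(S)$ consists of $S$ and its ancestors. A {\em component} is a strongly connected component, and a {\em cycle} is a directed cycle, possibly of length two.

The {\em skeleton} is the set of adjacent pairs. A {\em v-structure} is a pair of edges $a\to c\leftarrow b$ with $a,b$ distinct and non-adjacent. A {\em path} has distinct nodes and a specified edge, in either direction, between consecutive ones. An interior node is a {\em collider} if both its path edges point into it, and a {\em non-collider} otherwise.

{\bf Causal processes and epidemics:} A {\em causal process} on $G$ with horizon $H$ has finite-valued states $X_i(t)$, $1\le t\le H$, satisfying
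\[
\mathbb P[X(t)=x(t)\mid x(1:t-1)]=\prod_i K_{i,t}\big(x_i(t)\mid x_{\V_i}(1:t-1)\big)
\]
for some probability kernels $K_{i,t}$. The {\em record} of node $i$ is $T_i=X_i(1:H)$.

The process is an {\em SIR epidemic} if the states are $0,1,2$, every node starts from $0$, and at each step a node stays put or goes up by one. The record then amounts to the infection and recovery times. This is the general model of \cite[Section 6]{NS}, with a finite horizon and with the seeds drawn in the first step. As there, a node may be infected when none of its parents is. The transition probabilities, one for each node, time and history, range over a cube. ``Almost every'' refers to Lebesgue measure on this cube.

{\bf Observation model:} We see independent samples of $(\psi_i(T_i))_{i\in V}$, where the maps $\psi_i$ are one-to-one, unknown, and the same in every cascade. Accordingly, $G'$ {\em explains} $T$ if there are one-to-one maps $\varphi_i$ such that $(\varphi_i(T_i))_i$ is distributed as the records of a causal process on $G'$. That process may have any horizon and any finite state spaces.

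{\bf Problem description:} Write $G\preceq G'$ if $G'$ explains every SIR epidemic on $G$. Call the graphs {\em equivalent} if $G\preceq G'$ and $G'\preceq G$. We want to describe both relations in terms of the graphs.

\section{Which Graphs Explain an Epidemic}

One way to get a new explanation is to run the nodes in batches, each batch completing its records before the next begins. A node may then need extra parents, to account for nodes that have been postponed or brought forward. We first describe these parents.

{\bf Rankings:} Give each node an integer rank $r(v)$. A {\em level} is the set of all nodes of one rank, and a node is {\em solitary} if it is alone in its level. We call $r$ a {\em ranking} of $G$ if every level with at least two nodes lies within one component and has no descendant of lower rank. Put $Z_i=\{v:r(v)\le r(i)\}$.

{\bf Links:} A {\em link} from $j\in Z_i\setminus\{i\}$ to $i$ is a path in $G$ between them such that
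\begin{itemize}
\item[(L1)] its non-colliders lie outside $Z_i$;
\item[(L2)] its colliders lie in $\An(Z_i)$;
\item[(L3)] if $i$ is not solitary, its last edge points into $i$.
\end{itemize}
Let $G^r$ be the graph with an edge $j\to i$ whenever there is a link from $j$ to $i$.

For example, let $G$ be the cycle $1\to2\to3\to4\to1$. A constant ranking gives $G^r=G$. Ranking node $4$ above the level $\{1,2,3\}$ gives the cycle $1\to2\to3\to1$ together with $1\to4\leftarrow3$.

Our first result says that batching accounts for every explanation.

\begin{theorem}\label{thm:explain}
Let $G,G'$ be directed graphs on $V$, and let $H_0=(n+5)^{n^2}$.\\
(a) If $G^r\subseteq G'$ for some ranking $r$ of $G$, then $G'$ explains every causal process on $G$. Moreover, every SIR epidemic on $G$ becomes an SIR epidemic on $G'$ after an increasing change of each node's clock.\\
(b) Otherwise, for every $H\ge H_0$, almost every SIR epidemic on $G$ with horizon $H$ is not explained by $G'$.
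\end{theorem}

\begin{corollary}\label{cor:consistent}
There is an estimator, using only $m$ relabelled cascades, with the following property. For every $G$, every $H\ge H_0$ and almost every SIR epidemic on $G$ with horizon $H$, it outputs a graph equivalent to $G$ with probability tending to one as $m\to\infty$.
\end{corollary}

Both are proved in Appendix \ref{app:explain}.

\noindent{\bf Remarks:}

{\em (a)} By the theorem, $G\preceq G'$ holds exactly when $G'$ explains every causal process on $G$. So $\preceq$ is transitive, and equivalent graphs explain the same distributions. No data can rule out a graph equivalent to the true one.

{\em (b)} The relation $\preceq$ is unchanged if we allow only increasing relabellings and only SIR explanations. Once the common clock is lost, knowing the order of each node's own time values does not refine the equivalence classes.

\section{Equivalent Graphs}

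Call a graph {\em irreducible} if no proper subgraph on $V$ is equivalent to it. Every graph has an equivalent irreducible subgraph, so it is enough to compare these.

\begin{theorem}\label{thm:equiv}
Two irreducible graphs are equivalent if and only if\\
(i) they have the same skeleton,\\
(ii) they have the same v-structures, and\\
(iii) every node that lies on a cycle in either graph has the same parents in both.
\end{theorem}

The results of this section are proved in Appendix \ref{app:equiv}.

\subsection{Removing Redundant Edges}

Some feedback is redundant. On two nodes, $a\to b$ already explains every distribution, so adding $b\to a$ changes nothing. In general, redundancy occurs when part of a component can be generated after the rest at no cost.

For a component $K$, let $M_K$ be the undirected graph on $\bigcup_{c\in K}\V_c$ in which two nodes are neighbors if they lie in a common $\V_c$ with $c\in K$. This is the moralization of the edges whose heads are in $K$. For $v\in K$, write $v\Rightarrow u$ if $u$ is a neighbor of $v$ in $M_K$ but not a parent of $v$. A nonempty set $L\subsetneq K$ is {\em detachable} if
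\begin{itemize}
\item[(D1)] $v\in L$ and $v\Rightarrow u$ imply $u\in L$, and $\Rightarrow$ has no cycle in $L$;
\item[(D2)] whenever $i\in K\setminus L$, and a path in $M_K$ starts at a parent of $i$ in $L$ and stays in $L$ until its last node $u\notin L$, we have $u\in\V_i$.
\end{itemize}
Condition (D1) is a directed form of the perfect elimination orders of chordal graphs. To {\em detach} $L$, list it so that $v$ precedes $u$ whenever $v\Rightarrow u$. Then delete all edges from $L$ to $K\setminus L$, and all edges within $L$ that run against the list.

\begin{algorithm}[h]
\caption{Finding a detachable set in a component $K$}\label{alg}
\begin{algorithmic}[1]
\FOR{$z\in K$}
\STATE $L\leftarrow K\setminus\{z\}$
\WHILE{$L$ violates (D1) or (D2)}
\STATE If (D1) fails, remove a node $v$ that lies on a $\Rightarrow$-cycle or has $v\Rightarrow u$ for some $u\notin L$.
\STATE Otherwise take $i$ and a path violating (D2), and remove the last parent of $i$ on the path.
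\ENDWHILE
\STATE If $L\neq\emptyset$, output $L$ and stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduce}
Detaching a detachable set gives an equivalent proper subgraph. A graph with no detachable set is irreducible. Algorithm \ref{alg} runs in polynomial time and finds a detachable set in $K$ if there is one. Hence equivalence of directed graphs can be decided in polynomial time.
\end{theorem}

\begin{corollary}\label{cor:unique}
A strongly connected graph is equivalent to no other graph if and only if it has no detachable set. This holds if it has no bi-directed edge, and also if it is undirected and not complete.
\end{corollary}

\noindent{\bf Remark:} All undirected graphs of diameter two have the complete graph as their moralization. Their moralized graphs thus say nothing about them. By Corollaries \ref{cor:consistent} and \ref{cor:unique}, each can be found exactly from relabelled cascades of almost every long epidemic.

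\section{Independent Cascades}

We now let the data come from the independent cascade model of \cite{NS}. Each node is a seed at time $0$ with probability $p_{init}$. A node $i$ infected at time $t$ infects each susceptible child $j$ at time $t+1$ with probability $p_{ij}$, and all these trials are independent. Every directed edge has its own parameter. The competing explanations remain arbitrary causal processes.

\begin{theorem}\label{thm:ic}
Let the skeleton of $G$ be triangle-free, and fix $p_{init}\in(0,1)$. For almost every choice of edge probabilities, every graph $G'\ne G$ that explains the infection times satisfies the following.\\
(a) Its skeleton contains that of $G$.\\
(b) If $G$ has no bi-directed edge and every node has a parent, then $G'$ has more edges than $G$.\\
(c) If $G$ is undirected and connected, with $n\ge3$, then $G'$ has a strictly larger skeleton.\\
The same holds for almost every SIR epidemic on $G$ with any given horizon $H\ge3$.
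\end{theorem}

The proof is in Appendix \ref{app:ic}.

\noindent{\bf Remark:} In particular, a generic independent cascade on a directed cycle of length at least four cannot be imitated by any causal process running the other way round.

\section{Summary and Discussion}

Relabelled infection times determine much more than the moralized graph, and we have described exactly how much. Two quantitative questions remain.

{\bf Horizon:} We have not optimized $H_0$, but it must grow with $n$. Let $G$ be the cycle $1\to\dots\to n\to1$, with $n\ge4$. Let $G'$ contain these edges and their reversals, except for $n-1\to n$. If $H\le n$, then $X_n(1:H),X_{n-1}(1:H-1),\dots,X_{n-H+1}(1)$ is a Markov chain. The graph $G'$ can generate it in this order and finish with the original kernels. Yet $G\not\preceq G'$: a constant ranking keeps the missing edge, and any other ranking joins the two neighbors of the top-ranked node. We do not know whether a polynomial horizon always suffices.

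{\bf Sample complexity:} Our estimator searches over all graphs, and its accuracy depends on how far the epidemic is from the exceptional set. It would be useful to find explicit conditions under which $O(\log n)$ relabelled cascades and polynomial time suffice for graphs of bounded degree.

\appendix

\section{Rankings}

Fix a ranking $r$ of $G$. An edge $u\to v$ {\em goes down} if $r(u)>r(v)$.

\begin{lemma}\label{lem:basic}
(a) No edge of $G^r$ goes down. Every edge of $G$ that does not go down is in $G^r$, and so is the reversal of every edge of $G$ that does.\\
(b) Every link to $i$ lies in $\An(Z_i)$.\\
(c) If $\An(Z_i)=Z_i$, every link to $i$ is a single edge or has the form $j\to c\leftarrow i$ with $c\in Z_i$. If in addition $i$ is not solitary, or has no child in $Z_i$, then $i$ has the same parents in $G^r$ as in $G$.
\end{lemma}
\begin{proof}
For (a), the edge itself is a link; note that the tail of an edge that goes down is solitary. For (b), following the arrows along the path from any of its nodes leads to a collider or an endpoint. In (c), part (b) and (L1) leave no non-colliders, and two colliders cannot be consecutive. The additional hypothesis then leaves only the links $j\to i$, and all parents of $i$ lie in $Z_i$.
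\end{proof}

Let $U_i$ be $V\setminus Z_i$, together with $i$ if $i$ is solitary. Call an edge $l\to v$ {\em open for $i$} if $l\in U_i$ and $v\in\An(Z_i)$. Let $D_i$ consist of $i$ and the nodes joined to it by a path of open edges.

\begin{lemma}\label{lem:open}
If $v\in D_i$, $j\in\V_v\cap Z_i$ and $j\ne i$, then $j\to i$ is in $G^r$.
\end{lemma}
\begin{proof}
If $j\in D_i$, take a path of open edges from $j$ to $i$. Otherwise take $j\to v$, followed by such a path from $v$ to $i$. Every non-collider is the tail of an open edge, and every collider is the head of one. This gives (L1) and (L2). If $i$ is not solitary, it is the tail of no open edge, which gives (L3).
\end{proof}

\section{Which Graphs Explain an Epidemic}\label{app:explain}

\subsection{Proof of Theorem \ref{thm:explain}(a)}

Number the nodes, and sort the variables $X_v(t)$ lexicographically by $(r(v),t,v)$. We generate them in this order, one per time step, each from its conditional law given the earlier ones. The other nodes keep their states during that step. This reproduces the records, with time $t$ at node $v$ moved to the position of $X_v(t)$ in the order. It turns SIR epidemics into SIR epidemics. We must show that the conditional law of $X_i(t)$ involves only $i$ and its parents in $G^r$.

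Let $W$ be the set of nodes ranked below $i$. If $i$ is solitary, let $\Sigma$ consist of all variables of nodes in $\An(Z_i)$. Otherwise let $\Sigma$ consist of all variables of nodes in $\An(W)$, together with the $X_v(s)$ with $v\in\An(Z_i)$ and $(s,v)\le(t,i)$. In both cases $\Sigma$ contains $X_i(t)$ and all variables that precede it in the order. The kernel of a variable in $\Sigma$ has all its arguments in $\Sigma$, so the law of $\Sigma$ is the product of these kernels.

Call a variable of $\Sigma$ {\em pending} if it does not precede $X_i(t)$. Suppose a pending $X_l(s)$ is an argument of the kernel of $X_v(s')\in\Sigma$, where $v\ne l$. We claim that $l\to v$ is open for $i$. Since $v\in\An(Z_i)$, the alternative is that $l$ is in the level of $i$ and $i$ is not solitary. In that case $s'>s\ge t$, so $v\in\An(W)$. Then $l$ has a descendant of lower rank, which a ranking forbids.

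Hence $l\in D_i$ if and only if $v\in D_i$. So the product of the kernels of nodes in $D_i$ shares no pending variable with the product of the other kernels. When we sum over pending variables and normalize, the second product cancels. The conditional law of $X_i(t)$ therefore depends only on earlier variables of nodes in $\bigcup_{v\in D_i}\V_v$. Nodes with earlier variables lie in $Z_i$, and Lemma \ref{lem:open} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:explain}(b)}

{\bf Idea:} An explanation discloses the records piece by piece. If $G'$ explains a non-null set of epidemics, one order of disclosure must work for all of them. We read a ranking off that order and test it on specially built epidemics.

\noindent{\bf Roadmap to the proof:} Lemma \ref{lem:schedule} provides the common order. Lemma \ref{lem:stages} finds a stretch of time on which it is regular, and this defines $r$. Lemma \ref{lem:path} lets us turn a link from $j$ to $i$ into an epidemic in which $i$ must consult $j$.

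\medskip
Let $T_i$ take values in a finite set $A_i$. A {\em schedule} starts with each $A_i$ as a single cell. At each step one node, the {\em mover}, strictly refines its partition. At the end all cells are singletons. Let $C_i(s)$ be the cell containing $T_i$ after step $s$. A law {\em obeys} the schedule on $G'$ if, at every step $s$ with mover $i$,
\begin{equation}\label{eq:obey}
C_i(s)\ \text{ is independent of }\ (C_v(s-1))_{v\in V}\ \text{ given }\ (C_v(s-1))_{v\in\V'_i}.
\end{equation}
Call a law {\em full} if each element of each $A_i$ has positive probability.

\begin{lemma}\label{lem:schedule}
(a) A full law is explained by $G'$ if and only if it obeys some schedule on $G'$.\\
(b) Let the laws $\mu_\theta$ depend polynomially on $\theta\in[0,1]^k$, and be full for $\theta\in(0,1)^k$. If $G'$ explains $\mu_\theta$ for a non-null set of $\theta$, then one schedule is obeyed by $\mu_\theta$ for all $\theta\in[0,1]^k$.
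\end{lemma}
\begin{proof}
(a) Given an explanation, go through the pairs $(t,i)$ in lexicographic order. At $(t,i)$, partition $A_i$ by the first $t$ entries of $\varphi_i$. Given all current cells, the new entry has the law prescribed by its kernel, which is a function of the cells of $\V'_i$. Dropping the steps that refine nothing gives a schedule. Conversely, if a schedule is obeyed, then the cells form a causal process on $G'$.

(b) There are finitely many schedules, so one is obeyed on a non-null set. Condition \eqref{eq:obey} is a system of polynomial equations in $\theta$, and a polynomial that vanishes on a non-null set vanishes identically.
\end{proof}

Now let $H\ge H_0$, and suppose $G'$ explains a non-null set of SIR epidemics on $G$ with horizon $H$. Fix a schedule obeyed by all such epidemics. We will construct a ranking with $G^r\subseteq G'$.

We use only epidemics without recovery, and identify their records with infection times in $\{1,\dots,H,\infty\}$. For $a\le H$, let $f_v(a)$ be the first step after which the values $a,a+1,\dots,H,\infty$ of $T_v$ are not all in one cell. Choose a value $b_v(a)>a$ that is separated from $a$ at this step. Each $f_v$ is nondecreasing. The mover at step $f_v(a)$ is $v$, so $f_u$ and $f_v$ have disjoint ranges when $u\ne v$.

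\begin{lemma}\label{lem:stages}
Let $N=n+5$. There are times $a_0<\dots<a_N\le H$ and an ordered partition of $V$ into {\em stages} such that\\
(a) $f_u(a_N)<f_v(a_0)$ if $u$ is in an earlier stage than $v$;\\
(b) $f_u(a_{k-1})<f_v(a_k)$ for $1\le k\le N$, if $u\ne v$ are in the same stage.
\end{lemma}
\begin{proof}
To an interval $[a,b]$ attach the relation $R=\{(u,v):f_u(a)\le f_v(b)\}$. It contains $(u,v)$ or $(v,u)$ for all $u,v$, and it can only shrink on a subinterval. Put $c=\binom n2$ and start with $[1,1+N^{c+1}]\subseteq[1,H]$. Cut the current interval into $N$ equal pieces, and pass to a piece with a strictly smaller relation if there is one. This happens at most $c$ times. We end with an interval whose pieces $[a_{k-1},a_k]$ have integer endpoints and all have its relation $R$.

If $(u,v),(v,w)\in R$, then $f_u(a_0)\le f_v(a_1)\le f_w(a_2)$, so $(u,w)\in R$. Thus $R$ is a total preorder. Its classes are the stages.
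\end{proof}

{\bf The ranking:} Fix a topological order of the components of $G$. A {\em group} is a nonempty intersection of a stage with a component. Order the groups by stage, and within a stage by component. Call a group {\em broken} if it has at least two nodes and has a descendant in an earlier group. Split each broken group into single nodes, in any order. The resulting sets, in order, are the levels of a ranking $r$.

\medskip
Next let $\Gamma$ be any directed graph, $Z$ a set of nodes, and $x,y$ distinct nodes outside $Z$. Call a path between $x$ and $y$ {\em good} if its non-colliders lie outside $Z$ and its colliders lie in $\An(Z\cup\{x,y\})$. Its {\em carriers} are its endpoints and non-colliders.

\begin{lemma}\label{lem:path}
If there is a good path, there is one in which every collider has a directed path to $Z$, possibly of length zero, that avoids all carriers.
\end{lemma}
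\begin{proof}
Let $d(v)$ be the directed distance from $v$ to $Z\cup\{x,y\}$. Choose a good path $P$ that minimizes the sum of $1+d(c)$ over its colliders $c$. Suppose a shortest directed path from a collider to $Z\cup\{x,y\}$ meets a carrier. Let $z$ be the first carrier on it, $c$ the last collider of $P$ on it before $z$, and $Q$ its piece from $c$ to $z$. The interior of $Q$ avoids $P$, and $Q$ avoids $Z$.

Replace the piece of $P$ between $c$ and $z$ by $Q$. The result is a good path on which $c$ is a non-collider. The only possible new collider is $z$, and $d(z)<d(c)$. This contradicts minimality. So the shortest paths avoid all carriers, including $x$ and $y$, and end in $Z$.
\end{proof}

{\bf A circuit:} Given such a path, we assign bits to nodes. A carrier with no path edge pointing into it tosses a fair coin. Any other carrier has exactly one such edge and copies the bit of its tail, which is a carrier.

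From each collider, follow a shortest carrier-free directed path to $Z$, breaking ties by a fixed rule so that these paths form a forest. Call the nodes of this forest {\em alarms}. An alarm has bit $1$ if a predecessor in the forest has bit $1$, or if it is a collider whose two neighbors on the path have different bits. Otherwise it has bit $0$.

Every node reads only its parents in $\Gamma$, and the reading relation is acyclic. Further:
\begin{itemize}
\item[(P1)] If all coins agree, every carrier has that bit and every alarm has bit $0$.
\item[(P2)] If $x$ and $y$ have different bits, some alarm in $Z$ has bit $1$.
\end{itemize}
Let $\omega_0$ and $\omega_1$ be the outcomes in which all coins are $0$ and all are $1$.

Now fix a link from $j$ to $i$. We show that $j\in\V'_i$.

\medskip\noindent{\bf Case 1: the group of $i$ is not broken.} Let $\Gamma$ be $G$, with the edges leaving $i$ deleted if $i$ is not solitary. This does not change $\An(Z_i)$. Take $x=j$, $y=i$ and $Z=Z_i\setminus\{i,j\}$. The link is a good path in $\Gamma$, so we obtain a circuit.

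List the nodes of the circuit so that components appear in topological order and each node follows those it reads. If $i$ is not solitary then no node reads it, and we put it last within its component. Give the nodes the {\em decision times} $a_0,a_1,\dots$ in this order. A node $v$ with decision time $a$ is infected at time $a$ if its bit is $1$, and at time $b_v(a)$ otherwise. Nodes outside the circuit are never infected. This is an SIR epidemic on $G$, and the schedule discloses the bit of $v$ exactly at step $f_v(a)$.

Let $s$ be the step that discloses the bit of $i$. By Lemma \ref{lem:stages}, the bits disclosed before $s$ are exactly those of the circuit nodes in $Z_i\setminus\{i\}$. By (P1), just before step $s$ every node other than $j$ has the same cell in $\omega_0$ as in $\omega_1$. By (P2), the cells of $\omega_0$ force the bit of $i$ to be $0$, and those of $\omega_1$ force it to be $1$. So \eqref{eq:obey} requires $j\in\V'_i$.

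\medskip\noindent{\bf Case 2: the group $B$ of $i$ is broken.} Let $W$ be the union of the earlier groups. Since $B$ lies in one component, $B\subseteq\An(W)$, and so $\An(Z_i)=\An(W)$. Put $S=\{i,j\}\cap B$. Form $\Gamma$ from $G$ by adding a node $v^*$ and an edge $v^*\to v$ for each $v\in S$. Take $Z=W\setminus\{j\}$ and $y=i^*$. Take $x=j^*$ if $j\in B$, and $x=j$ if $j\in W$.

The link, extended by the new edges, is a good path, so we again obtain a circuit. Each starred node tosses a coin. Each $v\in S$ lies on the path, and is either a carrier that copies $v^*$ or a collider.

List the nodes as before, with the starred nodes first within the component containing $B$, and $j^*$ before $i^*$. In this order, give each unstarred node one of the times $a_k$ as its decision time, and each starred node three consecutive ones. This uses at most $n+6=N+1$ times. Suppose $v^*$ receives $a_k,a_{k+1},a_{k+2}$. For another node $u\in B$ we have $f_v(a_k)<f_u(a_{k+1})<f_v(a_{k+2})$. So there is a time $e_v\in[a_k,a_{k+2})$ with $f_v(e_v)<f_v(e_v+1)$. Step $f_v(e_v)$ separates $e_v$ from all later values.

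Define the epidemic as in Case 1, except at the nodes $v\in S$. Such a node tosses the coin of $v^*$ at time $e_v$. Node $i$ is infected then if its coin is $0$. Node $j$, if it is in $S$, is infected then if its coin is $1$. Thus $v$ and its children can read the coin. If $v$ is a carrier, it does nothing more. If it is a collider and still susceptible, it goes on as in Case 1. A collider's bit is read as $1$ only if it is infected at its decision time. So an early infection may suppress an alarm, but (P1) still holds.

Let $s=f_i(e_i)$. By Lemma \ref{lem:stages}, the steps before $s$ disclose the bits in $W$ and the bit of $x$, and nothing else. Step $s$ discloses the coin of $i$. Just before it, the cells of $\omega_0$ and $\omega_1$ differ only at $j$.

Given the cells of $\omega_1$, the coin of $i$ is $1$ with positive probability. Given those of $\omega_0$, this is impossible. Indeed, if $x$ has bit $0$ and $i$ has coin $1$, there is no early infection, and (P2) produces an alarm with bit $1$ in $Z$. So \eqref{eq:obey} again requires $j\in\V'_i$.

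Hence $G^r\subseteq G'$. \qed

\subsection{Proof of Corollary \ref{cor:consistent}}

Let $A_i$ be the set of labels observed at node $i$. For each $G'$, the laws on $\prod_iA_i$ that obey some schedule on $G'$ form a closed set. Accept $G'$ if the empirical law is within total variation distance $m^{-1/3}$ of this set. Output an accepted graph that is $\preceq$ all the others, if there is one.

With probability tending to one, all labels appear and the empirical law is within $m^{-1/3}$ of the true law. By Theorem \ref{thm:explain} and Lemma \ref{lem:schedule}(a), for almost every epidemic the true law lies in the set for $G'$ if $G\preceq G'$, and is at positive distance from it otherwise. So for large $m$ the accepted graphs are those with $G\preceq G'$, and the output is equivalent to $G$. \qed

\section{Equivalent Graphs}\label{app:equiv}

\subsection{Proof of Theorem \ref{thm:equiv}}

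{\bf Necessity:} Let $G,G'$ be irreducible and equivalent. Theorem \ref{thm:explain} gives a ranking with $G^r\subseteq G'$. Then $G\preceq G^r\preceq G'\preceq G$, so $G^r=G'$ by irreducibility. Likewise $(G')^{r'}=G$ for a ranking $r'$ of $G'$. Lemma \ref{lem:basic}(a) gives (i).

Let $K'$ be a component of $G'$ with at least two nodes. No edge of $G'$ goes down in $r$, so $K'$ lies in a level of $r$, and that level lies in a component $K$ of $G$. In the same way $K$ lies in a level of $r'$, which lies in a component of $G'$. Thus $K=K'$, and it is a level of both rankings. By symmetry the two graphs have the same components.

An edge with its tail in $K$ does not go down, so it belongs to both graphs if it belongs to one. An edge entering $K$ from outside in one graph is then present in the other: its ends are adjacent there, and its reversal would belong to both graphs and enlarge $K$. This proves (iii).

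Let $a\to c\leftarrow b$ be a v-structure of $G$, with $r(a)\ge r(b)$. If $r(a)>r(c)$, then $a$ is solitary and this path is a link from $b$ to $a$. That makes $a,b$ adjacent in $G'$, contrary to (i). So neither edge goes down, and both are in $G'$. By symmetry we get (ii).

{\bf Sufficiency:} An edge $a\to b$ is {\em covered} if $\V_b=\V_a\cup\{b\}$. We first show that, if neither end lies on a cycle, reversing a covered edge gives an equivalent graph with the same components.

Order the components topologically with $b$ immediately after $a$, which is possible since the other parents of $b$ precede $a$. Exchange $a$ and $b$, and rank the nodes by the resulting order. By Lemma \ref{lem:basic}(c), nodes other than $a,b$ keep their parents in $G^r$. The only child of $a$ in $Z_a$ is $b$, so the same lemma shows that $a$ gains just the parent $b$. In $\An(Z_b)=Z_b\cup\{a\}$, node $b$ has no child and $a$ has only the child $b$. So the links to $b$ are $j\to b$ and $j\to a\to b$, and $b$ loses just the parent $a$.

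Thus $G^r$ is $G$ with the edge reversed. Its components are unchanged, since none of its edges goes down. The edge $b\to a$ is covered in it, so the argument applies in both directions.

Now assume (i)--(iii). By (iii), the graphs have the same cycles and components. If $u\to v$ is in $G$ but not in $G'$, then $v$ lies on no cycle. So $v\to u$ is in $G'$ but not in $G$, and $u$ lies on no cycle either. In both graphs, replace the edges within each component by the same acyclic orientation of its skeleton. This gives acyclic graphs $D,D'$ with the same skeleton and v-structures.

Chickering \cite[Theorems 1 and 2]{Chi} shows that for two such acyclic graphs, $D$ can be turned into $D'$ by reversing the edges on which they differ one at a time, each being covered when it is reversed. The ends of these edges have the same parents in $G$ as in $D$. So the same reversals are covered in $G$, and turn it into $G'$. Each preserves equivalence. \qed

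\subsection{Proof of Theorem \ref{thm:reduce}}

{\bf Detaching preserves equivalence:} Let $L\subset K$ be detachable. Order the components topologically, and replace $K$ by the level $K\setminus L$ followed by the nodes of $L$, one at a time, as listed. This is a ranking $r$. By (D1),
\begin{equation}\label{eq:lower}
\text{every lower-ranked $M_K$-neighbor of a node $v\in L$ is a parent of $v$.}
\end{equation}
We show that $G^r\subseteq G$. Nodes outside $K$ keep their parents by Lemma \ref{lem:basic}(c). Consider a link from $j$ to $i\in K$. It lies in $K$ and the earlier components, so its non-colliders are nodes of $L$ ranked above $i$. Each collider is a child of $i$ or of a non-collider, and so lies in $K$. Dropping the colliders leaves a path in $M_K$ from $j$ to $i$, whose interior consists of nodes of $L$ ranked above $i$. There are three cases.

{\em (a) $i\in L$.} By \eqref{eq:lower}, the two neighbors of the highest interior node are both its parents. They are therefore neighbors in $M_K$, and that node can be dropped. Repeating this makes $j$ a neighbor of $i$, and \eqref{eq:lower} gives $j\in\V_i$.

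{\em (b) $i\notin L$ and $i$ is not solitary.} By (L3), the node before $i$ is a parent of $i$. It is either $j$ or a node of $L$, and in the latter case (D2) gives $j\in\V_i$.

{\em (c) $K\setminus L=\{i\}$.} Then $j$ is a node of $M_K$ outside $K$, so it is a parent of some $c\in K$. If $c\ne i$, take a directed path from $c$ to $i$, delete $i$, read it backwards and append $j$. By (D2), $j\in\V_i$.

By Lemma \ref{lem:basic}(a), $G^r$ is now $G$ without its edges that go down, which is the result of detaching $L$. There is such an edge because $K$ is strongly connected. Finally, $G\preceq G^r\preceq G$.

{\bf A reducible graph has a detachable set:} If $G$ is reducible, Theorem \ref{thm:explain} gives a ranking with $G^r\subsetneq G$. By Lemma \ref{lem:basic}(a), some edge of $G$ goes down and its reversal is also in $G$. So both ends lie in one component $K$. Let $k$ be the lowest rank in $K$, and put $L=\{v\in K:r(v)>k\}$. This is a nonempty proper subset of $K$, and its nodes are solitary.

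Every node $p$ of $M_K$ outside $K$ has $r(p)\le k$. Otherwise $p$ is solitary, and we can follow a directed path from $p$ into $K$ up to its first later node $j$ with $r(j)\le r(p)$. This is a link from $j$ to $p$. Then $j\to p$ is in $G$, which puts $p$ in $K$.

If $v\in L$ and $u$ is a lower-ranked $M_K$-neighbor, then an edge between them, or a path $u\to c\leftarrow v$ with $c\in K$, is a link. So $u$ is a parent of $v$. Hence $v\Rightarrow u$ implies $r(u)>r(v)$, which gives (D1).

For (D2), take $i$ and a path as in that condition. Every edge from $L$ into $K$ is open for $i$, so the first node of the path is in $D_i$. Let $z,z'\in\V_c$ be consecutive nodes, with $c\in K$ and $z\in L\cap D_i$. Then $c\in D_i$, and also $z'\in D_i$ if $z'\in L$. By induction the last node $u$ lies in $\V_c$ for some $c\in D_i$. Since $r(u)\le k=r(i)$, Lemma \ref{lem:open} gives $u\in\V_i$.

{\bf The algorithm:} We check that $L$ always contains every detachable set $L'\subseteq K\setminus\{z\}$. A node removed in line 4 is not in $L'$, by (D1) for $L'$. If the node removed in line 5 were in $L'$, the rest of the path would first leave $L'$ at a node outside $\V_i$, contrary to (D2) for $L'$. So the algorithm finds a detachable set whenever one exists. Each test is a graph search, and each pass of the loop removes a node.

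To decide equivalence, detach sets from both graphs until none is left, and apply Theorem \ref{thm:equiv}. Each detachment deletes an edge, so this takes polynomial time. \qed

\subsection{Proof of Corollary \ref{cor:unique}}

A detachable set gives another equivalent graph. Conversely, let $G$ be strongly connected and irreducible, and let $G'$ be equivalent to it. As in the proof of Theorem \ref{thm:equiv}, $(G')^{r'}=G$ for some ranking $r'$. No edge of $G$ goes down, so $r'$ is constant. Then $G'=G$ by Lemma \ref{lem:basic}(c).

Equivalent graphs have the same skeleton, by Theorem \ref{thm:explain} and Lemma \ref{lem:basic}(a). So a graph with no bi-directed edge is irreducible.

Let $G$ be undirected, connected and not complete, and suppose $L$ is detachable. If $u,v$ are at distance two, then $u\Rightarrow v\Rightarrow u$. By (D1), every node of $L$ is therefore adjacent to all other nodes. Take non-adjacent nodes $i,u$, which lie outside $L$, and any $v\in L$. The path $v,u$ violates (D2). \qed

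\section{Independent Cascades}\label{app:ic}

\subsection{Proof of Theorem \ref{thm:ic}}

There are finitely many graphs, so it suffices to consider a $G'$ that explains a non-null set of parameters. By Lemma \ref{lem:schedule}, one schedule is obeyed for all edge probabilities in $[0,1]$. Let $\alpha_v$ be the step that separates the values $0$ and $\infty$ of $T_v$. If $v$ has a parent, let $\beta_v$ be the step that separates $1$ and $\infty$.

To {\em test} one or two edges, give them probability $1/2$ and all other edges probability $0$. Nodes not on these edges are independent of the tested nodes, and can be dropped from \eqref{eq:obey}. After a shift of time by one, every test is also an SIR epidemic with horizon $3$. So the proof covers the last assertion of the theorem as well.

For (a), test an edge $x\to y$. If $x,y$ were non-adjacent in $G'$, then \eqref{eq:obey} would make $T_x$ and $T_y$ independent, which they are not. In the next two lemmas, assume that $G'$ has the same skeleton as $G$.

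\begin{lemma}\label{lem:chain}
Suppose $x\to y\to z$ is a path in $G$, and $y\to z$ is not in $G'$. Then $\beta_z<\beta_y<\alpha_x$, and $y\to x$ is in $G'$.
\end{lemma}
\begin{proof}
Test both edges. There are no triangles, so $x,z$ are non-adjacent, and neither $x$ nor $y$ is in $\V'_z$. The moves of $z$ thus depend only on its own cell. Consequently:
\begin{quote}
$(*)$ If two values of $T_z$ share a cell after step $s$, then $(C_x(s),C_y(s))$ has the same law given either value.
\end{quote}
Given $T_z=1$, we have $T_y=0$. Given $T_z=\infty$, both $T_y=1$ and $T_y=\infty$ are possible. So $(*)$ at step $\beta_y$ shows that $\beta_z<\beta_y$.

Suppose $\alpha_x<\beta_y$. The value $T_z=2$ forces $T_x=0$, and no other value does. By $(*)$ at step $\alpha_x$, the value $2$ has been separated from $0,1,\infty$ before that step. Just before the step, condition on the cell of $y$ that contains $1$ and $\infty$. If the cell of $z$ contains $2$, then $T_x=0$. If it contains $\infty$, then $T_x=\infty$ is possible. So $z\in\V'_x$, a contradiction. Hence $\beta_y<\alpha_x$.

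Finally, test $x\to y$ alone. Just before step $\alpha_x$, the cell of $y$ containing $1$ omits $\infty$. It is therefore more likely given $T_x=0$ than given $T_x=\infty$. So $y\in\V'_x$.
\end{proof}

\begin{lemma}\label{lem:collider}
If $x\to y\leftarrow w$ is a path in $G$, then $\alpha_x,\alpha_w<\beta_y$, and both edges are in $G'$.
\end{lemma}
\begin{proof}
Test both edges. Say $\alpha_x<\alpha_w$, and suppose $\beta_y<\alpha_w$. Just before step $\alpha_w$, the value $T_x$ is known, and the cell $C$ of $y$ containing $1$ omits $\infty$. Put $\rho=1-p_{init}$. If $k$ of $x,w$ are seeds, $C$ has probability $g_k=\gamma-\rho2^{-k}$, where $\gamma=1$ if $0\in C$ and $\gamma=\rho$ otherwise. Since
\[
g_0g_2-g_1^2=-\gamma\rho/4\ne0,
\]
$T_x$ and $T_w$ are dependent given $T_y\in C$. So $x\in\V'_w$, which gives a triangle.

Thus $T_x$ and $T_w$ are both known before step $\beta_y$. At that step, the odds of the new cell containing $1$ against the new cell containing $\infty$ increase strictly with $k$. Hence $x,w\in\V'_y$.
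\end{proof}

For (b), suppose $G'\ne G$ has no more edges than $G$. By (a) it is an orientation of the same skeleton, with some edge $y\to z$ of $G$ reversed. Take a parent $x$ of $y$. By Lemma \ref{lem:chain}, $\beta_z<\beta_y$, and $x\to y$ is reversed too. Continuing backwards gives an infinite sequence of nodes along which $\beta$ strictly increases. This is impossible.

For (c), suppose $G'\ne G$ has the same skeleton. Then it omits some edge $y\to z$. By Lemma \ref{lem:collider}, $y$ is the only neighbor of $z$. Since $G$ is connected and $n\ge3$, node $y$ has another neighbor $x$. Lemma \ref{lem:chain} gives $\beta_y<\alpha_x$, while Lemma \ref{lem:collider} applied to $x\to y\leftarrow z$ gives $\alpha_x<\beta_y$. This contradiction completes the proof. \qed

\end{document}
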